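\documentclass[12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{theorem}{section}

\newcommand{\E}{\textsf{\upshape E}}
\newcommand{\prob}{\textsf{\upshape Pr}}
\newcommand{\Var}{\textsf{\upshape Var}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}

\begin{document}

\title{Predicting the Unemployed Doctor\\[2mm] in Random Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a market of $n$ hospitals and $n+1$ doctors whose preference lists are complete, independent and uniformly random. One doctor is unemployed, the same one in every stable matching. We ask how well she can be identified from the lists of one side alone. The doctors' lists say nothing about her. Given the hospitals' lists, we show that a shortlist of $n^{\pi^2/6-1+o(1)}$ names is necessary and sufficient. More precisely, for fixed $z$, the best shortlist of $n^{\zeta(2)-1}\exp\bigl(z\sqrt{2(\zeta(3)-1)\log n}\bigr)$ names contains her with probability tending to $\Phi(z)$, where $\Phi$ is the standard normal distribution function, and an explicit rule attains this limit. We also prove that the best single guess is correct with probability $n^{-\gamma+o(1)}$, where $\gamma\approx0.278$, and that if the doctors' lists are redrawn, then the same doctor is unemployed again with probability $n^{-1/2+o(1)}$.
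\end{abstract}

\section{Introduction}

This paper concerns stable matchings between $n$ hospitals and $n+1$ doctors with complete, independent and uniformly random preference lists. The welfare of the matched agents is well understood. In every stable matching, the hospitals give their partners an average rank of about $\log n$, and the doctors give theirs an average rank of about $n/\log n$~\cite{AKL17,Pit19}. This is the short-side advantage. In their direct proof of it, Mauras, Pra\l{}at and Vetta~\cite{MPV25} focus on the doctor who ends up unemployed. They say that a hospital \emph{likes} the doctors in the first $\lfloor c\log n\rfloor$ places of its list, and they show that it takes many proposals before any doctor has been turned down by all the hospitals that like her.

That argument treats all doctors alike, but some doctors are liked less than others. This suggests a question that, to our knowledge, has not been studied: can one tell from the hospitals' lists who will be unemployed? We determine how far this is possible. The lists narrow the field to $n^{\pi^2/6-1+o(1)}\approx n^{0.645}$ candidates and no further, and the transition from failure to success is Gaussian. Counting likes is informative but not optimal. It works best with $c=1$, and even then $n^{2/e+o(1)}\approx n^{0.736}$ doctors are liked less than the unemployed one.

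\bigskip

Section~\ref{sec:background} describes the model and earlier work. Section~\ref{sec:result} states our results and outlines the argument, and Section~\ref{sec:proof} gives the proofs.

\section{Background}\label{sec:background}

\subsection{The Random Matching Model}

Let $H$ be a set of $n$ hospitals and $D$ a set of $n+1$ doctors. Each agent ranks all agents on the other side in a uniformly random order, independently of everyone else, and prefers any partner to none. We write $r_h(d)$ for the position of doctor $d$ on the list of hospital $h$, with $1$ being the best. A matching is \emph{stable} if no doctor and hospital both prefer each other to their assignments. A stable matching exists~\cite{GS62}, and it leaves exactly one doctor unmatched. By a theorem of McVitie and Wilson~\cite{MW70}, this doctor does not depend on the stable matching. We call her \emph{unemployed} and denote her by~$U$.

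\subsection{The Deferred-Acceptance Algorithm}

As any stable matching reveals $U$, we are free to let the hospitals propose. At each step, some unmatched hospital proposes to the best doctor it has not yet tried. She keeps the best proposal she has seen so far and rejects any other. The outcome is a stable matching, and it does not depend on the order in which unmatched hospitals are chosen~\cite{GS62,MW71}. A doctor stays matched from her first proposal onwards. So, in any market with at least as many doctors as hospitals, the algorithm stops when the number of doctors who have received a proposal reaches the number of hospitals.

\subsection{Earlier Work}

Wilson~\cite{Wil72} compared the algorithm with coupon collecting. The short-side advantage was discovered by Ashlagi, Kanoria and Leshno~\cite{AKL17} and sharpened by Pittel~\cite{Pit19}; shorter proofs, with weaker constants, are in~\cite{CT22,MPV25}. These results describe ranks, and not which agent is left out.

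Two lines of work are closer to our question. The first concerns the distribution of ranks. Ashlagi, Braverman, Saberi, Thomas and Zhao~\cite{ABSTZ21} showed that the rank obtained by a given proposer is approximately geometric, and we borrow from them the device of letting selected proposers enter last. Ashlagi, Braverman and Zhao~\cite{ABZ23} proved that the empirical distribution of ranks is within $o(1)$ of an exponential distribution, in slightly unbalanced markets as well as balanced ones. Lemma~\ref{lem:empirical} below is a form of this law with the error rate that we need. The second is the continuum model of Arnosti~\cite{Arn22}, which predicts individual outcomes by assuming that admissions at different schools are independent.

Combining the exponential law with this independence assumption suggests the product formula~\eqref{eq:weight} below. It does not prove the formula, since the unemployment of a given doctor is an event of polynomially small probability that depends on an unbounded number of hospitals. Nor does it rule out better predictions that use the rest of the hospitals' lists. These are the two points that we have to settle.

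\section{Our Results}\label{sec:result}

\subsection{Statement of the Results}

All three theorems refer to the model of Section~\ref{sec:background} as $n\to\infty$. An event holds \emph{asymptotically almost surely} (\emph{a.a.s.}) if its probability tends to $1$. Logarithms are natural, $\zeta$ is the Riemann zeta function, and $\Phi$ is the standard normal distribution function.

Let $\cR=(r_h)_{h\in H}$ denote the hospitals' lists. A \emph{shortlist} is a set of doctors chosen as a function of $\cR$, and it \emph{succeeds} if it contains $U$. The \emph{risk} and the \emph{weight} of a doctor $d$ are, respectively,
\begin{equation}\label{eq:weight}
p_d=\prob(U=d\mid\cR)\qquad\text{and}\qquad
w_d=\prod_{h\in H}\left(1-e^{-(r_h(d)-1)/\log n}\right).
\end{equation}
Put
$$
\beta=\zeta(2)-1\approx0.645\qquad\text{and}\qquad\sigma^2=2(\zeta(3)-1)\approx0.404.
$$

\begin{theorem}\label{thm:shortlist}
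Fix a real number $z$ and let $s=\lfloor n^{\beta}\exp(z\sigma\sqrt{\log n})\rfloor$. The $s$ doctors of largest weight, with ties broken arbitrarily, form a shortlist that succeeds with probability $\Phi(z)+o(1)$. No shortlist of size $s$ succeeds with probability greater than $\Phi(z)+o(1)$.
\end{theorem}

By contrast, $U$ is exactly uniform given the doctors' lists, as we note in Section~\ref{sec:obs1}.

The next theorem concerns the doctors who are most at risk. For real $q\ge1$, let
$$
\Lambda(q)=\int_0^1\frac{1-v^q}{1-v}\,dv=\sum_{i\ge1}\left(\frac1i-\frac1{i+q}\right),
\qquad\text{and set}\qquad
\gamma=\max_{q\ge1}\frac{\Lambda(q)-1}{q}\approx0.278.
$$
For an integer $q$, the value $\Lambda(q)$ is the harmonic number $1+1/2+\dots+1/q$.

\begin{theorem}\label{thm:risk}
\begin{enumerate}
\item[(a)] For every fixed real $q\ge1$, we have $\E\bigl(\sum_{d}p_d^q\bigr)=n^{1-\Lambda(q)+o(1)}$. In particular, if the hospitals' lists are kept and the doctors' lists are redrawn independently, then the same doctor is unemployed both times with probability $n^{-1/2+o(1)}$.
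\item[(b)] A.a.s.\ $\max_dp_d=n^{-\gamma+o(1)}$. The best shortlist of size one succeeds with probability $n^{-\gamma+o(1)}$.
\end{enumerate}
\end{theorem}

Finally, we locate the unemployed doctor when doctors are sorted by likes.

\begin{theorem}\label{thm:likes}
Fix $c>0$, and say that $h$ likes $d$ if $r_h(d)\le\lfloor c\log n\rfloor$. Let $a=c-1+e^{-c}$ and $\kappa(c)=e^{-c}+a\log(c/a)$. A.a.s.\ $U$ is liked by $(a+o(1))\log n$ hospitals, and $n^{\kappa(c)+o(1)}$ doctors are liked by fewer hospitals than $U$. The function $\kappa$ has the unique minimum $\kappa(1)=2/e$.
\end{theorem}

\subsection{Sketch of the Argument}

A doctor $d$ is unemployed exactly when every hospital settles with someone it prefers to her. A proposal is kept for good with probability about $1/\log n$. So a hospital that prefers $j$ doctors to $d$ settles above her with probability about $1-e^{-j/\log n}$, and $w_d$ is the product of these probabilities.

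To bound $p_d$ from above, we hold back the few hospitals that rank $d$ highly and run the algorithm without them. Doctors only become more selective, so each held-back hospital must beat the current partner of some doctor it prefers to $d$. These necessary conditions are exactly independent. This gives moment bounds on $p_d$ (Lemma~\ref{lem:upper}), which show that the risk rarely exceeds the weight by much.

The same device bounds the ranks of the hospitals' partners from below by nearly geometric random variables. Coupon collecting shows that there is almost no slack in these bounds (Lemma~\ref{lem:empirical}). Once the algorithm has finished, $U$ occupies a uniformly random position in the unused part of each list. Hence $\log w_U$ is a sum of conditionally independent terms, and it obeys a central limit theorem (Lemma~\ref{lem:clt}). Theorem~\ref{thm:shortlist} then follows in the manner of Strassen's second-order source coding theorem~\cite{Str62}.

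For Theorem~\ref{thm:risk} we also need to bound the risk of atypical doctors from below. We rig a small number of decisions so that $d$ is very likely to be unemployed, and we compute the probability that these decisions occur by chance (Lemma~\ref{lem:lower}). The exponent $\gamma$ then arises from first and second moments, as in Derrida's random energy model~\cite{Der81}.

\section{The Proof}\label{sec:proof}

\subsection{Notation and Concentration Inequalities}

We assume throughout that $n$ is large, and we set
$$
L=\log n,\qquad \eta=\frac{5\log L}{L},\qquad J=\lfloor20L\log L\rfloor,\qquad T=\lfloor L^3\rfloor.
$$
An event holds \emph{with overwhelming probability} (\emph{w.o.p.}) if it fails with probability $n^{-\omega(1)}$.

We use two standard inequalities; see~\cite[Chapter~2]{JLR}. By Chernoff's bound, a binomial random variable $X$ satisfies
$$
\prob(|X-\E(X)|\ge t)\le2\exp\left(-\frac{t^2}{2(\E(X)+t/3)}\right).
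$$
This also holds when $X$ is the number of empty bins after balls are thrown independently~\cite{DR98}. By the bounded differences inequality, if $X$ is a function of $M$ independent variables and changing one of them changes $X$ by at most $2$, then $\prob(X\ge\E(X)+t)\le\exp(-t^2/(2M))$.

Let $f(x)=1-e^{-x}$ and $f_j=f(j/L)$. The function $f$ is concave, and $f_j\ge j/(L+j)$. The \emph{column} of a doctor $d$ is the vector $\bj(d)=(j_h(d))_{h\in H}$, where $j_h(d)=r_h(d)-1$. We omit $d$ when it is clear. The entries of a column are independent and uniform on $\{0,\dots,n\}$, and $w_d=\prod_hf_{j_h}$. Thus, for any function $u\ge0$ with $\sum_{j=0}^n(1-u(j))=O(L)$,
\begin{equation}\label{eq:average}
\E\Bigl(\prod_{h\in H}u(j_h)\Bigr)=\Bigl(1-\frac1{n+1}\sum_{j=0}^n(1-u(j))\Bigr)^n=(1+o(1))\exp\Bigl(-\sum_{j=0}^n(1-u(j))\Bigr).
\end{equation}
The substitution $v=f(x)$ gives $\Lambda(q)=\int_0^\infty(1-f(x)^q)\,dx$. Comparing sums with integrals, we get for fixed $q\ge1$ that
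\begin{equation}\label{eq:sums}
\sum_{j=0}^J(1-f_j^q)=\Lambda(q)L+O(1)\qquad\text{and}\qquad\sum_{j>J}|1-f_j^{\pm q}|=o(1).
\end{equation}
In particular,
\begin{equation}\label{eq:wq}
\E(w_d^q)=\Theta\bigl(n^{-\Lambda(q)}\bigr).
\end{equation}

\subsection{Observation 1}\label{sec:obs1}

In this subsection we consider a random market with $m\in\{n,n+1\}$ doctors and between $n-T$ and $n$ hospitals. We expose preferences only when they are needed, as in~\cite{Wil72,KMP90}.

The hospitals' lists are generated from one infinite sequence of \emph{balls}, each of which lands on an independent, uniformly random doctor. A hospital that has to propose uses up balls until one lands on a doctor it has not tried. The balls that it skips are \emph{wasted}. The first ball to land on a doctor is never wasted, so the algorithm stops when the number of doctors hit equals the number of hospitals.

This has two consequences in the original market. First, $U$ is the last doctor to be hit, and so she is uniformly distributed whatever the doctors' lists are. Second, let $R_h$ be the number of proposals made by $h$, which is also the rank of its final partner. Counting balls gives
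\begin{equation}\label{eq:coupon}
\frac1n\sum_{h\in H}\E(R_h)\le\frac{n+1}{n}\sum_{i=2}^{n+1}\frac1i\le L+1.
\end{equation}

The doctors' decisions can be generated in two equivalent ways. With \emph{scores}, each doctor gives each hospital an independent uniform score in $[0,1]$ and prefers smaller scores. With \emph{coins}, each doctor has a sequence of independent coins, and her $i$th coin tells her to accept her $i$th proposal with probability $1/i$. We use coins for the following crude tail bound; see~\cite{Pit92} for sharper results on the largest rank.

\begin{lemma}\label{lem:tail}
Let $B$ and $k$ be positive integers. The probability that a given hospital is rejected $k$ times before any doctor has received more than $B$ proposals is at most $(1-1/B)^k$.
\end{lemma}
\begin{proof}
For $i\le B$, call the $i$th proposal to a doctor \emph{lucky} if her $i$th coin says ``accept'' and her coins $i+1,\dots,B$ say ``reject''. Given the history and the recipient of the proposal, this has probability $\frac1i\cdot\frac{i}{i+1}\cdots\frac{B-1}{B}=\frac1B$. A lucky proposal is not rejected while its recipient has at most $B$ proposals.

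Let $E_k$ be the event in the statement, with $E_0$ the sure event. Then $E_{k+1}$ requires that $E_k$ holds, that the hospital's next proposal is among the first $B$ received by its recipient, and that this proposal is not lucky. Since $E_k$ is decided before that proposal is made, $\prob(E_{k+1})\le(1-1/B)\prob(E_k)$.
\end{proof}

Let $M_+=\lceil m(L+\log L)\rceil$. The expected number of doctors missed by the first $M_+$ balls is $O(1/L)$. Together with Chernoff's bound, this shows that
\begin{equation}\label{eq:balls}
\text{a.a.s.\ every doctor is hit by at least one and at most $8L$ of the first $M_+$ balls.}
\end{equation}
Hence, by Lemma~\ref{lem:tail} with $B=\lfloor8L\rfloor$ and $k=T$, a.a.s.\ $\max_hR_h\le T$.

Next we show that the doctors are selective at the end of the algorithm, even when up to $T$ hospitals are missing. The \emph{threshold} $t_d$ of a doctor $d$ is the score of her final partner, or $1$ if she has none.

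\begin{lemma}\label{lem:thresholds}
W.o.p., at most $m/L^3$ doctors receive fewer than $L-L^{2/3}$ proposals, and
\begin{equation}\label{eq:good}
\frac1m\sum_dt_d\le\frac{1+\eta}{L}\qquad\text{and}\qquad\frac1m\sum_dt_d^2\le\frac3{L^2}.
\end{equation}
The failure probability is uniform over the allowed numbers of doctors and hospitals.
\end{lemma}
\begin{proof}
Let $M=\lceil m(L-4\log L)\rceil$. The first $M$ balls miss $(1+o(1))L^4$ doctors in expectation, and hence more than $T+1$ doctors w.o.p. In that case the algorithm uses all of these balls. Also, w.o.p.\ no doctor is hit by more than $L^2$ of them. By Lemma~\ref{lem:tail}, w.o.p.\ no hospital is rejected $\lceil L^4\rceil$ times while they are being used. Until some hospital has been rejected that often, each ball is wasted with conditional probability at most $L^4/m$. Therefore w.o.p.\ at most $\sqrt n$ of the first $M$ balls are wasted.

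Give each ball an independent uniform score, which becomes the score of the proposal if the ball is not wasted. Let $b_d$ be the number of the first $M$ balls that hit $d$, and let $\tau_d$ be the least of their scores, with $\tau_d=1$ if $b_d=0$. By the previous paragraph, w.o.p.\ all but $\sqrt n$ doctors $d$ receive at least $b_d$ proposals and have $t_d\le\tau_d$.

For $0\le x<1$ we have $\prob(\tau_d>x)=(1-x/m)^M\le e^{-xM/m}$. Thus $\E(\tau_d)\le m/M$ and $\E(\tau_d^2)\le2(m/M)^2$, where $m/M\le(1+(4+o(1))\log L/L)/L$. Chernoff's bound gives $\prob(b_d<L-L^{2/3})=\exp(-\Omega(L^{1/3}))$. Changing one ball and its score changes each of
$$
\sum_d\tau_d,\qquad\sum_d\tau_d^2,\qquad|\{d:b_d<L-L^{2/3}\}|
$$
by at most $2$. So w.o.p.\ none of them exceeds its mean by more than $n^{2/3}$, and the lemma follows.
\end{proof}

\subsection{Observation 2}

Suppose that a new hospital arrives, and that its list begins with $d_1,\dots,d_j$. Given this list and the thresholds, the probability that its score beats the threshold of at least one of these doctors is
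\begin{equation}\label{eq:A}
A=1-\prod_{i=1}^j(1-t_{d_i}).
\end{equation}

\begin{lemma}\label{lem:late}
Fix thresholds satisfying~\eqref{eq:good}. Let $0\le j\le J$, and let $d_1,\dots,d_j$ be a uniformly random sequence of distinct doctors. Then, for every fixed $q\ge1$,
$$
\E(A)\le(1+3\eta)f_j,\qquad\E(A^2)\le f_j(f_j+C\eta),\qquad\E(A^q)\le f_j^q+C_q\sqrt\eta,
$$
where $C$ is an absolute constant and $C_q$ depends only on $q$.
\end{lemma}
\begin{proof}
Suppose first that the $d_i$ are independent and uniform. Since $1-(1+\eta)/L\ge e^{-(1+2\eta)/L}$ and $f$ is concave,
$$
\E(A)\le f\bigl((1+2\eta)j/L\bigr)\le(1+2\eta)f_j.
$$
As $A$ is $1$-Lipschitz in each $t_{d_i}$, the Efron--Stein inequality gives
$$
\Var(A)\le j\,\Var(t_{d_1})\le\frac{3j}{L^2}\le\frac{3(L+J)}{L^2}f_j=O(\eta)f_j.
$$
Now use $\E(A^2)=\E(A)^2+\Var(A)$ and $\E(A^q)\le\E(A)^q+q\sqrt{\Var(A)}$. The latter holds because $x^q$ is $q$-Lipschitz on $[0,1]$. Finally, the $d_i$ are distinct with probability at least $1-J^2/n$. Conditioning on this event multiplies the expectation of a non-negative variable by at most $1+2J^2/n$, a factor that the stated bounds absorb.
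\end{proof}

Return to the original market and fix a doctor $d$. Deleting her leaves a random market with $n$ agents on each side, which is independent of her column $\bj$. We call it the \emph{balanced market}, and we write $R_h^-$ for the number of proposals that $h$ makes in it. The runs with and without $d$ agree until some hospital proposes to $d$. Hence
\begin{equation}\label{eq:criterion}
U=d\quad\Longleftrightarrow\quad R_h^-\le j_h\text{ for every }h\in H.
\end{equation}
The hospitals that matter most here are those in
$$
S=S(\bj)=\{h\in H:j_h\le J\}.
$$

\begin{lemma}\label{lem:upper}
For every doctor $d$ and every fixed $q\ge1$,
$$
\E(p_d^q)\le n^{-\Lambda(q)+o(1)}\qquad\text{and}\qquad
\E\Bigl(\frac{p_d^2}{w_d}\,;\ w_d\ge\frac1n\Bigr)\le\frac{\exp(O(\log^2L))}{n}.
$$
\end{lemma}
\begin{proof}
By Chernoff's bound, $|S|\le T$ w.o.p., and so columns with $|S|>T$ contribute $n^{-\omega(1)}$ to both expectations. Condition on a column $\bj$ with $|S|\le T$.

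In the balanced market, first run the algorithm with the hospitals outside $S$, and let $t$ be the resulting vector of thresholds. It is independent of the lists of the hospitals in $S$ and of the scores that they receive. A hospital $h\in S$ can later be accepted only by a doctor whose threshold it beats. So, by~\eqref{eq:criterion}, the event $U=d$ requires every $h\in S$ to beat the threshold of one of its first $j_h$ doctors.

Given $\cR$ and $t$, these requirements involve disjoint sets of scores. They are therefore independent, and the requirement for $h$ has a probability $A_h$ of the form~\eqref{eq:A} with $j=j_h$. Thus $p_d\le\E(\prod_{h\in S}A_h\mid\cR)$, and Jensen's inequality gives
$$
\E(p_d^q\mid\bj)\le\E\Bigl(\prod_{h\in S}A_h^q\Bigm|\bj\Bigr).
$$
Given $\bj$ and $t$, the variables $A_h$ are independent, because they depend on different lists. Lemmas~\ref{lem:thresholds} and~\ref{lem:late} now yield
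\begin{align*}
\E(p_d^q\mid\bj)&\le\prod_{h\in S}\bigl(f_{j_h}^q+C_q\sqrt\eta\bigr)+n^{-\omega(1)},\\
\E(p_d^2\mid\bj)&\le\prod_{h\in S}f_{j_h}\bigl(f_{j_h}+C\eta\bigr)+n^{-\omega(1)}.
\end{align*}

We average the first bound using~\eqref{eq:average}, with $u(j)=f_j^q+C_q\sqrt\eta$ for $j\le J$ and $u(j)=1$ otherwise. By~\eqref{eq:sums}, the result is $\exp(-\Lambda(q)L+O(J\sqrt\eta))$, and $J\sqrt\eta=o(L)$.

We divide the second bound by $w_d$. When $w_d\ge1/n$, the error term remains $n^{-\omega(1)}$. We then average with $u(j)=f_j+C\eta$ for $j\le J$ and $u(j)=1/f_j$ otherwise. Since $\Lambda(1)=1$, the result is $\exp(-L+O(J\eta))$, and $J\eta=O(\log^2L)$.
\end{proof}

\subsection{Observation 3}

We now determine what the column of the unemployed doctor looks like. The first step is to control the empirical distribution of the ranks $R_h$ in the original market.

\begin{lemma}\label{lem:empirical}
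Let $g:\{1,\dots,n\}\to[0,K]$, where $g$ and $K$ may depend on $n$. For $r\ge1$ put $G(r)=\sum_{r\le j\le n}g(j)$. Then
$$
\E\,\Bigl|\frac1n\sum_{h\in H}G(R_h)-\sum_{j=1}^ng(j)f_j\Bigr|=O(K\log^2L).
$$
\end{lemma}
\begin{proof}
Define random positive integers $\Gamma$ and $\Gamma'$ by
$$
\prob(\Gamma\le j)=f_j\qquad\text{and}\qquad\prob(\Gamma'\le j)=\min\{1,(1+3\eta)f_j\}.
$$
Then $\E(G(\Gamma))=\sum_{j=1}^ng(j)f_j$ and $\E(\Gamma)\ge L$. Moreover, $\Gamma'\le J$, the variable $\Gamma$ stochastically dominates $\Gamma'$, and
\begin{equation}\label{eq:gap}
\E(\Gamma)-\E(\Gamma')\le3\eta J+\sum_{j>J}(1-f_j)=O(\log^2L).
\end{equation}

Partition $H$ into blocks with sizes between $T/2$ and $T$. Fix one block, and first run the algorithm with the hospitals outside it. For $h$ in the block, let $R'_h$ be the first position on its list at which it beats the resulting threshold. Then $R_h\ge R'_h$, and the $R'_h$ are independent given the thresholds. If~\eqref{eq:good} holds, then each $R'_h$ stochastically dominates $\Gamma'$, by the first bound of Lemma~\ref{lem:late}.

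We do this for every block and apply Lemma~\ref{lem:thresholds}. On an enlarged probability space we obtain copies $\Gamma'_h$ of $\Gamma'$, independent within each block, such that $\Gamma'_h\le R_h$ w.o.p. By~\eqref{eq:coupon} and~\eqref{eq:gap},
$$
\frac1n\sum_{h\in H}\E|R_h-\Gamma'_h|\le L+1-\E(\Gamma')+2Jn^{-\omega(1)}=O(\log^2L).
$$
The function $G$ is $K$-Lipschitz. So replacing each $R_h$ by $\Gamma'_h$ changes the average of $G$ by $O(K\log^2L)$ in expected absolute value. The average of $G(\Gamma'_h)$ over a block has mean $\E(G(\Gamma'))$ and standard deviation $O(KJ/\sqrt T)=o(K)$. Finally, stochastic domination and~\eqref{eq:gap} give $|\E(G(\Gamma'))-\E(G(\Gamma))|=O(K\log^2L)$. The triangle inequality completes the proof.
\end{proof}

Let $\mathcal F$ be the information exposed by a complete run of the algorithm. It determines $U$ and the first $R_h$ entries on the list of each hospital $h$. The remaining parts of the lists are still in independent, uniformly random orders, and each of them contains $U$. So, given $\mathcal F$, the entries $j_h(U)$ are independent, and $j_h(U)$ is uniform on $\{R_h,\dots,n\}$. In the notation of Lemma~\ref{lem:empirical},
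$$
\E\bigl(g(j_h(U))\mid\mathcal F\bigr)=\frac{G(R_h)}{n+1-R_h}.
$$
Suppose that $K=O(\log^2L)$ and $\sum_jg(j)=O(L)$. Recall that a.a.s.\ $\max_hR_h\le T$, in which case every denominator above is $n(1+O(T/n))$ and every term is $O(L/n)$. By Lemma~\ref{lem:empirical} and Markov's inequality, a.a.s.
\begin{equation}\label{eq:mean}
\sum_{h\in H}\E\bigl(g(j_h(U))\mid\mathcal F\bigr)=\sum_{j=1}^ng(j)f_j+O(\log^5L).
\end{equation}

\begin{lemma}\label{lem:clt}
The random variable $(-\log w_U-\beta L)/(\sigma\sqrt L)$ converges in distribution to a standard normal random variable.
\end{lemma}
\begin{proof}
We have $-\log w_U=\sum_hg(j_h(U))$, where $g(j)=-\log f_j$ lies in $[0,\log(L+1)]$ for $j\ge1$. Let $k\in\{1,2\}$. The function $(-\log f)^k$ is decreasing and integrable on $(0,\infty)$, so $\sum_jg(j)^k=O(L)$ and~\eqref{eq:mean} applies to $g^k$. The function $f\cdot(-\log f)^k$ has bounded variation and decays exponentially, so $\sum_{j=1}^ng(j)^kf_j$ differs by $O(1)$ from $L$ times its integral. That integral is
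$$
\int_0^1\frac{v(-\log v)^k}{1-v}\,dv=\sum_{i\ge1}\frac{k!}{(i+1)^{k+1}}=k!\,(\zeta(k+1)-1),
$$
which equals $\beta$ for $k=1$ and $\sigma^2$ for $k=2$.

It follows that a.a.s.\ the conditional mean of $-\log w_U$ given $\mathcal F$ is $\beta L+o(\sqrt L)$. The squares of the conditional means of its terms sum to $O(L^2/n)$ a.a.s., so a.a.s.\ its conditional variance is $(\sigma^2+o(1))L$. The terms are conditionally independent and bounded by $\log(L+1)=o(\sqrt L)$. The lemma follows by applying the Berry--Esseen theorem conditionally on $\mathcal F$.
\end{proof}

\subsection{Observation 4}

It remains to bound the risk from below. Call a column $\bj$ \emph{regular} if
$$
|S|\le2J\qquad\text{and}\qquad\sum_{h\notin S}\exp\Bigl(-\frac{\min\{j_h,T\}}{10L}\Bigr)\le L^{-1/2}.
$$

\begin{lemma}\label{lem:lower}
Uniformly over regular columns $\bj$,
$$
\prob\bigl(p_d\ge w_d\exp(-L^{3/4})\bigm|\bj(d)=\bj\bigr)=1-o(1).
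$$
\end{lemma}
\begin{proof}
We may assume that every $j_h\ge1$, since otherwise $w_d=0$. We work in the balanced market and use coins for the doctors' decisions. Number the hospitals with those in $S$ last, and always let the unmatched hospital with the smallest number propose. The run then begins with a \emph{first phase}, which is a complete run without $S$.

Let $W$ be the set of doctors who appear among the first $j_h$ entries on the list of some $h\in S$. Then $|W|\le2J^2$. With probability $1-O(J^4/n)$, these initial segments are pairwise disjoint. We condition on the lists of the hospitals in $S$ and assume that this is so. Put $L_\pm=L\pm L^{2/3}$.

For each vector $\bk=(k_h)_{h\in S}$ with $1\le k_h\le j_h$, we define a \emph{rigged run}. Its first phase is unchanged. If some doctor in $W$ receives fewer than $L_-$ proposals in that phase, then the run is abandoned. Otherwise it continues, with the following decisions forced. The first $k_h-1$ proposals of each $h\in S$ are rejected at once. Its $k_h$th proposal is accepted, and the doctor who accepts it rejects all later proposals. Any other proposal that is the $i$th received by a doctor is accepted with probability $1/i$, as usual.

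Call the rigged run \emph{good} if it is not abandoned, no doctor in $W$ receives more than $L_+$ proposals in total, and no hospital $h\notin S$ is rejected $j_h$ times. Let $Q_\bk$ be the conditional probability, given $\cR$, that it is good.

We first compare the rigged run with the true one. Given $\cR$, a run is determined by its sequence of decisions. The probability of a sequence in the true run is its probability in the rigged run multiplied by the true probabilities of its forced decisions. Consider a good sequence. Each forced rejection of a hospital in $S$ has true probability at least $1-1/L_-$. If a doctor accepts $h\in S$ as her $i$th proposal and receives $i'$ proposals in total, then her forced decisions together have true probability $\frac1i\cdot\frac{i}{i+1}\cdots\frac{i'-1}{i'}=1/i'\ge1/L_+$. So the multiplier is at least
$$
\alpha_\bk=\prod_{h\in S}\frac1{L_+}\Bigl(1-\frac1{L_-}\Bigr)^{k_h-1}.
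$$
A good sequence gives $R_h^-=k_h$ for $h\in S$ and $R_h^-\le j_h$ for $h\notin S$. These outcomes are disjoint for different $\bk$, and each implies $U=d$ by~\eqref{eq:criterion}. Therefore
\begin{equation}\label{eq:rigged}
p_d\ge\sum_\bk\alpha_\bk Q_\bk.
\end{equation}

Next we show that $\E(Q_\bk)=1-o(1)$, uniformly in $\bk$ and in everything we have conditioned on. The expectation is over the lists of the hospitals outside $S$, which we generate with balls. The first phase is symmetric in the doctors. So, by Lemma~\ref{lem:thresholds}, the run is abandoned with probability at most $|W|/L^3+n^{-\omega(1)}=o(1)$.

If the run is not abandoned, then every forced decision is made by a doctor who is already matched. Hence every doctor still accepts her first proposal and stays matched, and the run ends once all $n$ doctors have been hit. By~\eqref{eq:balls}, a.a.s.\ the run uses at most $M_+$ balls. Each doctor receives at most one proposal from $S$, and all her other proposals come from balls. So a.a.s.\ no doctor receives more than $B=\lfloor9L\rfloor$ proposals. By Chernoff's bound, the probability that some doctor in $W$ is hit by more than $L_+-1$ of the first $M_+$ balls is at most $|W|\exp(-\Omega(L^{1/3}))=o(1)$.

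Now take $h\notin S$. Given the past, each of its first $T$ proposals goes to a doctor outside $W$ with probability at least $1-2J^2/(n-T)$. Such a doctor makes no forced decisions. So the proof of Lemma~\ref{lem:tail} applies to these proposals, with $1/B$ replaced by $(1-o(1))/B\ge1/(10L)$. Thus the probability that $h$ is rejected $j_h$ times before any doctor has more than $B$ proposals is at most $\exp(-\min\{j_h,T\}/(10L))$. By regularity, these probabilities sum to at most $L^{-1/2}$. This proves that $\E(Q_\bk)=1-o(1)$.

Applying Markov's inequality to $\sum_\bk\alpha_\bk(1-Q_\bk)$, we deduce from~\eqref{eq:rigged} that a.a.s.
$$
p_d\ge\frac12\sum_\bk\alpha_\bk
=\frac12\prod_{h\in S}\frac{L_-}{L_+}\Bigl(1-\Bigl(1-\frac1{L_-}\Bigr)^{j_h}\Bigr)
\ge\frac12\Bigl(\frac{L_-}{L_+}\Bigr)^{2J}w_d.
$$
Since $(L_-/L_+)^{2J}=\exp(-O(L^{2/3}\log L))$, the lemma follows.
\end{proof}

\subsection{Proofs of the Theorems}

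\begin{proof}[Proof of Theorem~\ref{thm:shortlist}]
For real $x$, put $\theta_x=\exp(-\beta L-x\sigma\sqrt L)$, so that $s=\lfloor1/\theta_z\rfloor$. By Lemma~\ref{lem:clt}, $\prob(w_U\ge\theta_x)\to\Phi(x)$ for every fixed $x$, and $\prob(w_U<1/n)\to0$. Fix $\varepsilon>0$.

By~\eqref{eq:wq}, $\E(\sum_dw_d)=O(1)$. So the expected number of doctors of weight at least $\theta_{z-\varepsilon}$ is $O(1/\theta_{z-\varepsilon})=o(s)$, and a.a.s.\ all of them are among the $s$ doctors of largest weight. That shortlist therefore succeeds with probability at least $\Phi(z-\varepsilon)-o(1)$.

Conversely, a shortlist $X$ of size $s$ succeeds with probability $\E(\sum_{d\in X}p_d)$. We bound the contributions of three kinds of doctors in $X$. Those with $p_d\le\theta_{z+\varepsilon}$ contribute at most $s\theta_{z+\varepsilon}=o(1)$. Those with $w_d\ge\theta_{z+2\varepsilon}$ or $w_d<1/n$ contribute at most
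$$
\prob(w_U\ge\theta_{z+2\varepsilon})+\prob(w_U<1/n)=\Phi(z+2\varepsilon)+o(1).
$$
Every other doctor has $w_d\ge1/n$ and $p_d/w_d\ge\exp(\varepsilon\sigma\sqrt L)$. By Lemma~\ref{lem:upper}, these doctors contribute at most
$$
e^{-\varepsilon\sigma\sqrt L}\sum_{d\in D}\E\Bigl(\frac{p_d^2}{w_d}\,;\ w_d\ge\frac1n\Bigr)\le\exp\bigl(-\varepsilon\sigma\sqrt L+O(\log^2L)\bigr)=o(1).
$$
None of these bounds depends on $X$. Letting $\varepsilon\to0$ proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Fix $q\ge1$. Let $\prob_q$ be the law on columns that has density $w^q/\E(w^q)$ with respect to the uniform law, where $w=\prod_hf_{j_h}$. Under $\prob_q$ the entries are independent, and each equals $j$ with probability $f_j^q/(n+1-O(L))\le(1+o(1))/n$. By Chernoff's bound, a.a.s.\ $|S|\le2J$ and at most $2T$ entries are less than $T$. The sum in the definition of regularity has expectation $O(Le^{-J/(10L)})+n^{-\omega(1)}=O(1/L)$, so a.a.s.\ the column is regular. Since $\Lambda'(q)=-\int_0^\infty f(x)^q\log f(x)\,dx$, the variable $-\log w$ has mean $\Lambda'(q)L+O(1)$ and variance $O(L)$ under $\prob_q$.

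Let $\tilde w=\prod_hf_{\min\{j_h,T\}}$, and note that $\tilde w\le w\le(1+o(1))\tilde w$. Let $\cC$ be the set of regular columns that have at most $2T$ entries less than $T$ and satisfy $|\log\tilde w+\Lambda'(q)L|\le L^{3/4}$. By the preceding paragraph and Chebyshev's inequality, $\prob_q(\cC)=1-o(1)$.

(a) The upper bound follows from Lemma~\ref{lem:upper}. For the lower bound, Lemma~\ref{lem:lower} and~\eqref{eq:wq} give
$$
\E(p_d^q)\ge(1-o(1))\,e^{-qL^{3/4}}\,\E(w_d^q)\,\prob_q(\cC)=n^{-\Lambda(q)-o(1)}.
$$
Now sum over $d$. The probability that two independent draws of the doctors' lists leave the same doctor unemployed is $\E(\sum_dp_d^2)$, and $\Lambda(2)=3/2$.

(b) Let $\varphi(q)=1-\Lambda(q)+q\Lambda'(q)$. Then $\varphi(1)=\beta>0$ and $\varphi'(q)=q\Lambda''(q)<0$. Also $\varphi(q)\to-\infty$ as $q\to\infty$, because $q\Lambda'(q)\le1$ and $\Lambda(q)\to\infty$. So $\varphi$ has a unique zero $q^*>1$; numerically, $q^*\approx3.08$. The derivative of $(\Lambda(q)-1)/q$ is $\varphi(q)/q^2$. Hence the maximum defining $\gamma$ is attained at $q^*$, and $\gamma=\Lambda'(q^*)$. By part~(a),
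$$
\E\bigl(\max_dp_d\bigr)\le\Bigl(\E\sum_dp_d^{q^*}\Bigr)^{1/q^*}=n^{-\gamma+o(1)}.
$$
The left side is the success probability of the best shortlist of size one. By Markov's inequality, we also have $\max_dp_d\le n^{-\gamma+o(1)}$ a.a.s. Both claims will therefore follow once we show that $\max_dp_d\ge n^{-\gamma-o(1)}$ a.a.s.

Fix $1\le q<q^*$, and let $Y$ be the number of doctors whose columns lie in $\cC$. On $\cC$, the density of $\prob_q$ is $n^{\Lambda(q)-q\Lambda'(q)+o(1)}$. Hence $\E(Y)=n^{\varphi(q)+o(1)}$, which tends to infinity.

Membership in $\cC$ depends only on the truncated entries $\min\{j_h,T\}$. For two different doctors and one hospital, any pair of values of the truncated entries is at most $1+1/n$ times as likely as it would be under independence. The pair $(T,T)$ is no more likely than under independence. For two columns in $\cC$, all but at most $4T$ hospitals give the pair $(T,T)$. Therefore
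$$
\E(Y(Y-1))\le(1+1/n)^{4T}\,\E(Y)^2=(1+o(1))\,\E(Y)^2,
$$
and a.a.s.\ $Y\ge\E(Y)/2$ by Chebyshev's inequality. By Lemma~\ref{lem:lower}, the expected number of these doctors with $p_d<w_d\exp(-L^{3/4})$ is $o(\E(Y))$. So a.a.s.\ some doctor has $p_d\ge n^{-\Lambda'(q)-o(1)}$. It remains to let $q$ increase to $q^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:likes}]
Let $b=\lfloor cL\rfloor$, and let $N_d$ be the number of hospitals that like $d$. Apply~\eqref{eq:mean} with $g$ the indicator of $j<b$. Since $\int_0^cf(x)\,dx=a$, we find that a.a.s.\ $\E(N_U\mid\mathcal F)=(a+o(1))L$. Given $\mathcal F$, the variable $N_U$ is a sum of independent indicators, and so $N_U=(a+o(1))L$ a.a.s.

For a fixed doctor $d$, the variable $N_d$ is binomial with parameters $n$ and $b/(n+1)$. For fixed $0<x<c$, Stirling's formula gives
$$
\prob(N_d\le xL)=n^{-I(x)+o(1)},\qquad\text{where }I(x)=x\log(x/c)-x+c.
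$$
Given the set of hospitals that like $d$, the hospitals like another doctor $d'$ independently, with probability $(b-1)/n$ inside that set and $b/n$ outside it. So $N_{d'}$ is stochastically decreasing in $N_d$, and the events $\{N_d\le xL\}$ are pairwise negatively correlated. By Chebyshev's inequality, if $I(x)<1$, then a.a.s.\ $n^{1-I(x)+o(1)}$ of these events occur. We have $0<a<c$ and $1-I(a)=\kappa(c)>0$. Taking $x=a\pm\varepsilon$ and letting $\varepsilon\to0$ gives the stated number of doctors.

Finally, differentiation gives $\kappa'(c)=f(c)\bigl(\log(c/a)-1/c\bigr)$. As $a=c-f(c)$, this has the same sign as $f(c)-cf(1/c)$. For $c>1$, the concavity of $f$ yields
$$
1-cf(1/c)=\int_0^1f(x/c)\,dx\ge\frac1c\int_0^1f(x)\,dx=\frac1{ec}>e^{-c}=1-f(c),
$$
so $f(c)>cf(1/c)$ and $\kappa'(c)>0$. For $c<1$, the same inequality applied to $1/c$ gives $cf(1/c)>f(c)$, and so $\kappa'(c)<0$. Hence the unique minimum is $\kappa(1)=2/e$.
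\end{proof}

\end{document}
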